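\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\Qf}{\mathfrak{Q}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\KL}{KL(\Qf\|\Pf)}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}

\title{One Gibbs Classifier for All Metric Costs:\\
Optimal Bounds on the Confusion Matrix\\ for Multi-Class Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The confusion matrix matters because mistakes have different costs, which are
often unknown at training time. We show that a single Gibbs classifier, which
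is never told the costs, can come within a constant factor $c$ of the best
member of a family $\F$ for every metric cost on the $Q$ classes, and we
determine how many examples this takes. No factor below $2$ is possible in
general. For $2k<c<2k+2$, the sample complexity is
$\Theta_c\big((\gamma_k(Q)+\ln(|\F|/\delta))/\epsilon\big)$, where
$\gamma_k(Q)$ is the largest number of edges of a graph on $Q$ vertices with no
cycle of length at most $2k$. It thus drops from $Q^2$ to $Q^{3/2}$ at $c=4$ and
to $Q^{4/3}$ at $c=6$, and finding its order for all $c$ is equivalent to the
girth problem of Erd\H{o}s. The learner runs in polynomial time. The same
method gives a PAC-Bayes bound on the confusion matrix that holds for all
posteriors and all metric costs at once, with the optimal dependence on $Q$.
\end{abstract}

\textbf{Keywords:} Multi-Class Classification, Confusion Matrix, PAC-Bayes
Bounds, Cost-Sensitive Learning, Graphs of Large Girth

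\section{Introduction}

PAC-Bayesian theory \citep{McAllester99} studies the Gibbs classifier, which
labels each input with a classifier drawn from a posterior distribution. Most of
its results concern one loss, fixed in advance. With many classes this is
restrictive, because the seriousness of a mistake depends on which two classes
are confused and on who uses the prediction. One user measures it in a taxonomy,
another on an ordinal scale, and a third cares about a single class.

For this reason \citet{Morvant12} proposed to control the whole confusion
matrix. They proved a PAC-Bayes bound on its operator norm, valid with more than
$8Q$ examples in each of the $Q$ classes, and asked for learning algorithms
built on this point of view. The operator norm has since been used in stability
bounds \citep{Machart12}, in boosting \citep{Koco13} and in long-tailed
recognition \citep{Zhu26}. \citet{Adams24} bound the divergence between the
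empirical and true confusion matrices, which certifies all weightings of the
mistakes at once. Their bound also needs on the order of $Q^2$ examples, and
their learner is trained for one chosen weighting.

These learners all reduce the matrix to one number, and a classifier that is
good for that number may be poor for a given user. We ask whether the choice can
be avoided. \emph{Can one learn a classifier whose confusion matrix is nearly as
good as that of every member of a family $\F$, whatever the costs turn out to
be? How many examples does this take?}

We answer both questions for metric costs. These include the three examples
above, and no constant factor is possible if either symmetry or the triangle
inequality is dropped. The answer is governed by the extremal number
$\gamma_k(Q)$ of graphs with no cycle of length at most $2k$. For fixed
accuracy, confidence and $|\F|$, the number of examples that is necessary and
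sufficient to come within a factor $c$ has the following order.
\begin{center}
\begin{tabular}{c|cccc}
factor $c$ & $[2,4)$ & $[4,6)$ & $[6,8)$ & $[2k,2k+2)$\\ \hline
examples & $Q^2$ & $Q^{3/2}$ & $Q^{4/3}$ & $\gamma_k(Q)\le Q^{1+1/k}$
\end{tabular}
\end{center}
From $c=4$ on, learning therefore succeeds with far fewer examples than the
confusion matrix has entries. Our main tool treats the observed confusions of a
classifier as a network with prices and capacities, through which other
confusions are routed.

Several earlier ideas are related to this work. When the distribution is known,
drawing a label from its conditional law is within a factor $2$ of optimal for
every metric loss \citep{Cover67,Gneiting12}. Competing under an unknown metric
is also the theme of distortion in social choice \citep{Anshelevich17}.
Omnipredictors \citep{Gopalan22} reach the factor $1$ for many losses, but their
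output must be post-processed by someone who knows the loss; the multi-class
construction of \citet{Hu26} uses about $\epsilon^{-(Q+1)}$ examples. Our
classifier outputs a label and never sees the loss. Its voting step is a
weighted majority \citep{Littlestone94} with the update of \citet{Cesa07}, and
it enforces a one-sided form of multiaccuracy \citep{Hebert18}. The link between
girth and the approximation of metrics is classical for spanners and distance
oracles \citep{Althofer93,Thorup05}, where the metric is given. The counting
step in Lemma~\ref{lem:value} adapts the blocking sets of \citet{Bodwin19}. We
know of no earlier bound on the sample complexity of the problem studied here.

Sec.~\ref{sec:notations} fixes the notation and Sec.~\ref{sec:usual} recalls the
scalar PAC-Bayes argument. The results are stated in Sec.~\ref{sec:results}, and
the main ones are proved in Sec.~\ref{sec:proof}. Sec.~\ref{sec:discussion}
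lists open questions. The Appendix contains the remaining proofs.

\section{Setting and Notations}
\label{sec:notations}

\subsection{General Problem Setting}

Inputs lie in a space $X$ and labels in $Y=\{1,\dots,Q\}$, with $Q\ge2$. The
sample $S=((x_i,y_i))_{i=1}^m$ consists of independent draws from an unknown
distribution $\Df$. We are given a family $\F$ of classifiers $f:X\to Y$ and a
prior $\Pf$ on it. For a posterior $\Qf$, we write $G_\Qf$ for the Gibbs
classifier and $\KL$ for the Kullback-Leibler divergence. We write $\I$ for the
indicator function and $\langle A,B\rangle=\sum_{p,q}A(p,q)B(p,q)$. All
functions are assumed measurable.

\subsection{Conventions and Basics on Graphs}

For a graph $H$, let $d_H(p,q)\in\{0,1,\dots,\infty\}$ be the least number of
edges of a path from $p$ to $q$. For an integer $k\ge1$, let
$\gamma_k=\gamma_k(Q)$ be the largest number of edges of a simple graph on $Q$
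vertices with no cycle of length at most $2k$. Then $\gamma_1=\binom Q2$, and
$Q-1\le\gamma_k\le Q^{1+1/k}$ \citep{Alon02}. The girth conjecture of
\citet{Erdos64} states that $\gamma_k=\Theta(Q^{1+1/k})$ for each fixed $k$. It
is known to hold for $k=1,2,3,5$ \citep[see][]{Thorup05}. Our proofs use only
the definition of $\gamma_k$.

\section{The Usual PAC-Bayes Argument}
\label{sec:usual}

Throughout the paper $\eta\in(0,1]$, $\beta=\eta/3$ and
$\lambda=\beta(1-\beta)\ge\eta/5$. For all $a,b\in[0,1]$,
\begin{equation}
\label{eq:elem}
\exp\big(\lambda(a-(1+\eta)b)\big)\le 1+\beta(a-b).
\end{equation}
Indeed, $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, and $(a-b)^2\le a+b$. The logarithm
of the right side is thus at least $\beta(1-\beta)a-\beta(1+\beta)b$, and
$1+\beta\le(1-\beta)(1+\eta)$.

We also use the change of measure inequality of Donsker and Varadhan: for every
bounded function $g$,
\begin{equation}
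\label{eq:dv}
\E_{\Qf}\,g\le\KL+\ln\E_{\Pf}\,e^{g}.
\end{equation}
Together they give a standard bound for martingales \citep[cf.][]{Seldin12}.

\begin{lemma}
\label{lem:pb}
Let $\Pf$ be a prior on a set $\Omega$. For $\omega\in\Omega$, let
$a_i^\omega,b_i^\omega\in[0,1]$ be functions of the first $i$ examples that have
the same conditional mean given the first $i-1$. With probability at least
$1-\delta$, for all $\Qf$ on $\Omega$,
\[
\E_{\omega\sim\Qf}\sum_{i=1}^m\big(a_i^\omega-(1+\eta)b_i^\omega\big)
\le\frac5\eta\Big(\KL+\ln\frac1\delta\Big).
\]
\end{lemma}

\begin{proof}
Let $g(\omega)$ be $\lambda$ times the sum. By \eqref{eq:elem},
$\E_S\,e^{g(\omega)}\le\E_S\prod_i(1+\beta(a_i^\omega-b_i^\omega))=1$. By
Markov's inequality, $\E_\Pf\,e^g\le1/\delta$ with probability at least
$1-\delta$. Now apply \eqref{eq:dv}.
\end{proof}

\section{Multiclass Bounds for All Metric Costs}
\label{sec:results}

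\subsection{Definitions and Setting}

The \emph{confusion matrix} $\J^f$ of a classifier $f$ has zero diagonal and
entries
\[
\J^f(p,q)=\PR_{(x,y)\sim\Df}(y=p,\ f(x)=q),\qquad p\ne q.
\]
It is the matrix of \citet{Morvant12} with each row multiplied by the
probability of its class. Its empirical version is $\J^f_S$. For a randomized
classifier, both are averaged over the randomization.

A \emph{metric cost} is a symmetric function $L:Y^2\to[0,1]$ that vanishes on
the diagonal and satisfies the triangle inequality. It may vanish elsewhere. Let
$\Lc$ be the set of metric costs, and let
\[
R_L(f)=\langle L,\J^f\rangle=\E\,L(y,f(x)).
\]

The \emph{sample complexity} $m_c(Q,N,\epsilon,\delta)$ is the least $m$ with
the following property. For every $X$ and every $\F$ with $|\F|\le N$, some
learner maps $m$ examples to a randomized classifier $G$ so that, for every
$\Df$ and every $L\in\Lc$,
\begin{equation}
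\label{eq:goal}
\PR\Big\{R_L(G)\le c\,\min_{f\in\F}R_L(f)+\epsilon\Big\}\ge1-\delta.
\end{equation}
The learner has no information about $L$, either in training or in prediction.
The competitor $f$ is chosen with full knowledge of $L$ and $\Df$.

\subsection{Main Result: One Gibbs Classifier for All Metric Costs}

\begin{theorem}
\label{th:main}
For every $c\ge1$ there are $Q_0$ and $\epsilon_0>0$ such that the following
holds for all $Q\ge Q_0$, $N\ge2$ and $\epsilon,\delta\in(0,\epsilon_0]$.
\begin{enumerate}
\item[(i)] If $c<2$ and $N\ge Q_0$, then $m_c(Q,N,\epsilon,\delta)=\infty$.
\item[(ii)] If $2k<c<2k+2$ for an integer $k\ge1$, then
\[
m_c(Q,N,\epsilon,\delta)
=\Theta\left(\frac{\gamma_k(Q)+\ln N+\ln(1/\delta)}{\epsilon}\right),
\]
with constants that depend only on $c$.
\item[(iii)] If $c=2k$, the lower bound of (ii) holds, and the upper bound holds
with $\epsilon^2$ in place of $\epsilon$.
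\end{enumerate}
\end{theorem}

\begin{proof} See Sec.~\ref{sec:proof}. \end{proof}

In particular, for fixed $N$, $\epsilon$ and $\delta$, the factor $2k$ requires
$\Omega(Q^{1+1/k})$ examples if and only if the girth conjecture holds for $k$.

The upper bounds come from a learner that accepts any family and any prior. It
builds weighted votes $h_1,\dots,h_m:X\to Y$, where $h_i$ depends on the first
$i-1$ examples only. It returns the Gibbs classifier $G^\star$ of the uniform
distribution on $h_1,\dots,h_m$.

\begin{theorem}
\label{th:learner}
For all $\F$, $\Pf$, $k\ge1$ and $\eta\in(0,1]$, the learner of
Sec.~\ref{sec:steps} has the following properties.
\begin{enumerate}
\item[(a)] For every sequence of examples, every $\Qf$ on $\F$ and every
$L\in\Lc$,
\[
\frac1m\sum_{i=1}^mL(y_i,h_i(x_i))\le
2k(1+\eta)^2\langle L,\J_S^{G_\Qf}\rangle+\frac{16\gamma_k+5\KL}{\eta m}.
\]
\item[(b)] For every $\Df$ and every $L\in\Lc$, with probability at least
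$1-\delta$, for all $\Qf$,
\[
R_L(G^\star)\le2k(1+\eta)^4R_L(G_\Qf)
+\frac{32\gamma_k+90k\big(\KL+\ln\frac2\delta\big)}{\eta m}.
\]
\item[(c)] If $\F$ is finite, training and prediction take a number of
arithmetic operations polynomial in $m$, $Q$ and $|\F|$.
\end{enumerate}
\end{theorem}

\begin{proof} See Sec.~\ref{sec:steps}. \end{proof}

Part (a) is deterministic and covers all costs at once. In \eqref{eq:goal} and
in part (b), the exceptional event may depend on $L$. A slower learner makes one
event serve all costs, at the price of a factor $\ln Q$. It also needs only a
linear number of examples for \emph{$\ell_1$ costs}. These are the members of
$\Lc$ that are nonnegative combinations of the cuts
$\chi_A(p,q)=|\I(p\in A)-\I(q\in A)|$, $A\subseteq Y$. They include tree metrics
and Euclidean distances between label embeddings.

\begin{theorem}
\label{th:uniform}
Let $|\F|=N$, $k\ge1$ and $\eta\in(0,1]$. For each of the two statements below,
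there is a learner whose output $G$ satisfies it with probability at least
$1-\delta$, for every $\Df$.
\begin{enumerate}
\item[(a)] For all $L\in\Lc$ and all $f\in\F$,
\[
R_L(G)\le2k(1+\eta)^3R_L(f)+\frac{35\,(2\gamma_k\ln Q+\ln(2N/\delta))}{\eta m}.
\]
\item[(b)] For all $\ell_1$ costs $L$ and all $f\in\F$,
\[
R_L(G)\le2(1+\eta)^4R_L(f)+\frac{140\,(Q+\ln(2N/\delta))}{\eta^2m}.
\]
\end{enumerate}
\end{theorem}

\begin{proof} See the Appendix. \end{proof}

\subsection{PAC-Bayes Bound on the Confusion Matrix}

The same method certifies the confusion matrix of any Gibbs classifier, however
it was trained. Here the thresholds fall at the odd integers.

\begin{theorem}
\label{th:pb}
For all $\Df$, $\F$, $\Pf$, $k\ge1$ and $\eta\in(0,1]$, with probability at
least $1-\delta$, for all $\Qf$ on $\F$ and all $L\in\Lc$,
\[
\langle L,\J^{G_\Qf}\rangle\le(2k-1)(1+\eta)^2\langle L,\J_S^{G_\Qf}\rangle
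+\frac{16\gamma_k+5\big(\KL+\ln\frac1\delta\big)}{\eta m}.
\]
Conversely, let $c=(1-\kappa)(2k+1)$ with $\kappa\in(0,1]$. For every $m$ there
are a distribution $\Df$ and a classifier $f$ such that
\[
\E_S\sup_{L\in\Lc}\big(\langle L,\J^f\rangle-c\langle L,\J^f_S\rangle\big)
\ge\frac{\kappa^2}{8}\min\Big(1,\frac{\gamma_k}m\Big).
\]
\end{theorem}

\begin{proof}
The bound is proved in Sec.~\ref{sec:steps} and the converse in the Appendix.
\end{proof}

With balanced classes, the term $\gamma_k/m$ is small once each class has many
more than $Q^{1/k}$ examples. The bounds of \citet{Morvant12} and
\citet{Adams24} on the full matrix need on the order of $Q$ examples per class.
The price of this saving is the factor $2k-1$ and the restriction to metrics.

\subsection{The Majority Vote Classifier and Other Restrictions}

\citet[Proposition~1]{Morvant12} showed that passing from a Gibbs classifier to
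its majority vote multiplies each entry of the confusion matrix by at most $Q$.
Our upper bounds on $R_L$ thus hold for the majority vote after multiplication
by $Q$. The next result shows that a factor of this order is unavoidable for
deterministic classifiers. It also explains why we leave $\F$ and why we
consider metrics. Say that $G$ \emph{has factor $c$} for a set of costs if
$R_L(G)\le c\min_{f\in\F}R_L(f)$ for each $L$ in the set.

\begin{propo}
\label{prop:limits}
Let $Q\ge3$. Each of the following holds for some $\Df$ and $\F$.
\begin{enumerate}
\item[(a)] For $\Lc$, no randomized classifier has a factor below $2-2/Q$, and
no deterministic classifier has a factor below $Q-1$.
\item[(b)] For $\Lc$, no $G_\Qf$ with $\Qf$ supported on $\F$ has a finite
factor.
\item[(c)] No randomized classifier has a finite factor if symmetry is dropped
from the definition of $\Lc$, or if the triangle inequality is dropped.
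\end{enumerate}
\end{propo}

\begin{proof} See the Appendix. \end{proof}

\section{Proof of Theorem \ref{th:main}}
\label{sec:proof}

We first prove a deterministic inequality that compares two sequences of
confusions under all metric costs at once. We then derive the upper bounds from
it, and finally prove the lower bound. Fix $k$ and $\eta$, and put
\[
t=2k-1,\qquad\tau=(1+\eta)^2t.
\]

\subsection{A Routing Inequality for the Confusion Matrix}
\label{sec:routing}

A \emph{network} is an undirected multigraph on $Y$ in which each edge $j$ has a
price $\ell_j>0$ and a capacity $z_j\in[0,\tau]$. The price of a path is the sum
of the prices of its edges.

\paragraph{Routing a pair.} Given $p\ne q$, we try to send one unit from $p$ to
$q$, working on a copy of the capacities. Among the simple paths from $p$ to $q$
whose edges all have positive remaining capacity, take a cheapest one, breaking
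ties by a fixed rule. If its price is below $1$, send along it as much of what
is left of the unit as its capacities allow, subtract this amount from them, and
repeat. Stop when the unit has been sent or no such path of price below $1$
remains.

Let $u_j(p,q)\le z_j$ be the total amount sent through edge $j$, and let
$r(p,q)$ be the amount left unsent. The \emph{quote} for the pair is
\[
\phi(p,q)=r(p,q)+\sum_ju_j(p,q)\,\ell_j\ \in(0,1].
\]
For $p=q$ we set $u_j=r=\phi=0$. Applying the triangle inequality along each
path used, and $L\le1$ to the unsent amount, gives
\begin{equation}
\label{eq:triangle}
L(p,q)\le r(p,q)+\sum_ju_j(p,q)\,L(e_j)\qquad\text{for all }L\in\Lc,
\end{equation}
where $e_j$ is the pair of endpoints of edge $j$.

\paragraph{Updating the network.} The network starts with no edges. Write
$\phi_i$, $r_i$ and $u_{ij}$ for the quantities above at the start of round $i$.
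In that round the network receives a probability distribution $\mu_i$ on $Y^2$
and a pair $e_i\in Y^2$, and changes in two ways.
\begin{enumerate}
\item The capacity of each existing edge $j$ decreases by
$\langle u_{ij},\mu_i\rangle$. It stays nonnegative because $u_{ij}\le z_j$.
\item If the two labels of $e_i$ differ, an edge $i$ is created between them,
with capacity $\tau$ and price $\ell_i=\phi_i(e_i)/((1+\eta)t)$.
\end{enumerate}
The key fact is that the network cannot accumulate much value, however long the
sequence is.

\begin{lemma}
\label{lem:value}
After any number of rounds, the value $V=\sum_jz_j\ell_j$ is at most
$16\gamma_k/\eta$.
\end{lemma}

\begin{proof}
Here $z_j$ denotes the final capacity of edge $j$. All prices are at most
$\ell_*=1/((1+\eta)t)$. For $s=0,1,\dots$, let \emph{level} $s$ consist of the
edges with price in $\big(\ell_*(1+\eta)^{-s-1},\,\ell_*(1+\eta)^{-s}\big]$. Fix
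a level. For an edge $i$ of this level, let $B_i$ be the set of edges $j<i$ of
the same level whose copied capacity is zero at the end of the routing of $e_i$
in round $i$. This set has two properties.

First, $\sum_{j\in B_i}z_j\le\tau$. Indeed, for $j\in B_i$, the amount
$u_{ij}(e_i)$ equals the capacity of $j$ at the start of round $i$, which is at
least $z_j$. Hence
\[
(1+\eta)t\,\ell_i=\phi_i(e_i)\ge\sum_{j\in B_i}z_j\ell_j
\ge\frac{\ell_i}{1+\eta}\sum_{j\in B_i}z_j.
\]

Second, $B_i$ meets every path $P$ that joins the endpoints of $i$ and consists
of at most $t$ earlier edges of the level. Indeed, the price of $P$ is strictly
less than $t(1+\eta)\ell_i=\phi_i(e_i)\le1$. If $P$ avoided $B_i$, it would be
available throughout the routing of $e_i$. The whole unit would then be sent
along paths no more expensive than $P$. So $\phi_i(e_i)$ would be at most the
price of $P$, a contradiction.

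Now mark each edge $j$ of the level independently with probability
$z_j/(2\tau)$. Keep an edge $i$ if it is marked and no edge of $B_i$ is. By the
first property, $i$ is kept with probability at least $z_i/(4\tau)$. The kept
edges contain no cycle of length at most $2k$, counting two parallel edges as a
cycle. For if $i$ were the latest edge of such a cycle, the second property
would put one of the other edges, which are all marked, in $B_i$. So at most
$\gamma_k$ edges are kept, and taking expectations shows that the level has
total capacity at most $4\tau\gamma_k$. Summing over the levels,
\[
V\le4\tau\gamma_k\,\ell_*\sum_{s\ge0}(1+\eta)^{-s}
=\frac{4(1+\eta)^2\gamma_k}{\eta}\le\frac{16\gamma_k}\eta.\qedhere
\]
\end{proof}

\begin{lemma}[Routing inequality]
\label{lem:routing}
For every sequence $(\mu_i,e_i)_{i=1}^m$ and every $L\in\Lc$,
\[
\sum_{i=1}^m\langle L,\mu_i\rangle\le\tau\sum_{i=1}^mL(e_i)
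+\sum_{i=1}^m\big(\langle\phi_i,\mu_i\rangle-(1+\eta)\phi_i(e_i)\big)
+\frac{16\gamma_k}\eta.
\]
\end{lemma}

\begin{proof}
Average \eqref{eq:triangle} with respect to $\mu_i$ and sum over $i$. Each edge
loses at most $\tau$ capacity in total, so
\[
\sum_i\langle L,\mu_i\rangle\le\sum_i\langle r_i,\mu_i\rangle+\tau\sum_iL(e_i).
\]
In round $i$, the first change lowers the value by
$\langle\phi_i-r_i,\mu_i\rangle$ and the second raises it by
$(1+\eta)\phi_i(e_i)$. The value starts at $0$, so its final amount $V$
satisfies
\[
\sum_i\langle r_i,\mu_i\rangle
=V+\sum_i\big(\langle\phi_i,\mu_i\rangle-(1+\eta)\phi_i(e_i)\big).
\]
Lemma~\ref{lem:value} completes the proof.
\end{proof}

The second sum on the right side of Lemma~\ref{lem:routing} does not involve
$L$. Controlling this one number therefore controls all metric costs.

\subsection{The Upper Bounds in Three Steps}
\label{sec:steps}

\paragraph{Step 1: voting.} Let $\Omega$ be a set of voters with a prior $\Pf$.
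Before round $i$, each voter $\omega$ announces a function
$\psi_i^\omega:X\times Y\to[0,1]$, which may depend on the earlier rounds.
Starting from $w_1\equiv1$, and breaking ties by the smallest label, define
\begin{align*}
h_i(x)&=\argmin_{q\in Y}\ \E_{\omega\sim\Pf}
\big[w_i(\omega)\,\psi^\omega_i(x,q)\big],\\
a_i^\omega&=\psi_i^\omega(x_i,h_i(x_i)),\qquad
b_i^\omega=\psi_i^\omega(x_i,y_i),\\
w_{i+1}(\omega)&=w_i(\omega)\big(1+\beta(a_i^\omega-b_i^\omega)\big).
\end{align*}
The label $y_i$ is a candidate in the minimum that defines $h_i(x_i)$. Hence
$\E_\Pf[w_i(a_i-b_i)]\le0$, and by induction $\E_\Pf\,w_{m+1}\le1$. By
\eqref{eq:elem} and \eqref{eq:dv}, for every sequence of examples and every
$\Qf$,
\begin{equation}
\label{eq:vote}
\E_{\omega\sim\Qf}\sum_{i=1}^m\big(a_i^\omega-(1+\eta)b_i^\omega\big)
\le\frac5\eta\KL.
\end{equation}

\paragraph{Step 2: the learner.} Take $\Omega=\F$. Each $f$ has its own network,
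with quotes $\phi_i^f$, and announces
\[
\psi_i^f(x,q)=\phi_i^f(q,f(x)).
\]
In round $i$, the network of $f$ receives as $\mu_i$ the point mass at
$(h_i(x_i),f(x_i))$, and it receives $e_i=(y_i,f(x_i))$.

\begin{proof}[Proof of Theorem \ref{th:learner}(a) and (c)]
Apply Lemma~\ref{lem:routing} to each network, average over $f\sim\Qf$, and use
\eqref{eq:vote}. This gives
\[
\E_{f\sim\Qf}\sum_iL(h_i(x_i),f(x_i))
\le\tau\,\E_{f\sim\Qf}\sum_iL(y_i,f(x_i))+\frac{16\gamma_k+5\KL}{\eta}.
\]
Part (a) follows, because
$L(y_i,h_i(x_i))\le L(y_i,f(x_i))+L(h_i(x_i),f(x_i))$ and
$1+\tau\le2k(1+\eta)^2$.

For (c), every step of a routing except the last exhausts an edge. A quote thus
takes at most $m+1$ shortest path computations in a graph with at most $m$
edges. Each round and each prediction needs $O(Q|\F|)$ quotes.
\end{proof}

\paragraph{Step 3: from the sample to the distribution.}
Both remaining bounds follow from Lemma~\ref{lem:pb}.

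\begin{proof}[Proof of Theorem \ref{th:learner}(b)]
Fix $L$ and use Lemma~\ref{lem:pb} twice, with $\delta/2$ in place of $\delta$.
First take a one-point set $\Omega$, with $a_i=R_L(h_i)$ and
$b_i=L(y_i,h_i(x_i))$. Then take $\Omega=\F$, with $a_i^f=L(y_i,f(x_i))$ and
$b_i^f=R_L(f)$. With probability at least $1-\delta$, for all $\Qf$,
\begin{align*}
R_L(G^\star)&\le\frac{1+\eta}m\sum_iL(y_i,h_i(x_i))
+\frac{5\ln(2/\delta)}{\eta m},\\
\langle L,\J_S^{G_\Qf}\rangle&\le(1+\eta)R_L(G_\Qf)
+\frac{5(\KL+\ln(2/\delta))}{\eta m}.
\end{align*}
Combine these through part (a), and use $1+\eta\le2$ in the additive terms.
\end{proof}

\begin{proof}[Proof of the bound in Theorem \ref{th:pb}]
For each $f$, run a network in which every $\mu_i$ is the law of $(y,f(x))$
under $\Df$ and $e_i=(y_i,f(x_i))$. This network is used only in the analysis.
Put $a_i^f=\langle\phi_i^f,\mu_i\rangle$ and $b_i^f=\phi_i^f(e_i)$.
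Lemma~\ref{lem:routing} gives, for all $L\in\Lc$,
\[
m\langle L,\J^f\rangle\le\tau m\langle L,\J^f_S\rangle
+\sum_i\big(a_i^f-(1+\eta)b_i^f\big)+\frac{16\gamma_k}\eta.
\]
The quotes $\phi_i^f$ depend on the first $i-1$ examples only, so $a_i^f$ is the
conditional mean of $b_i^f$. Average over $f\sim\Qf$ and apply
Lemma~\ref{lem:pb}.
\end{proof}

\subsection{The Lower Bound}

Two competitors suffice. The first forces the learner to predict inside a small
block of labels. The second makes every wrong label in that block expensive.

\begin{lemma}
\label{lem:lower}
Let $c=(1-\kappa)(2k+2)$ with $\kappa\in(0,1]$, and let $s=\lceil8/\kappa\rceil$.
If $Q\ge2s$, $\epsilon\le\kappa/4$ and $\delta\le1/4$, then
\[
m_c(Q,2,\epsilon,\delta)\ge\frac{\kappa^3\gamma_k}{1152\,\epsilon}.
\]
\end{lemma}

\begin{proof}
\emph{The graph.} Take a graph that attains $\gamma_k$. Choose disjoint vertex
sets $A$ and $B$ of sizes $\lfloor Q/2\rfloor$ and $\lfloor Q/(2s)\rfloor$,
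uniformly at random. A given edge joins $A$ to $B$ with probability
$2|A||B|/(Q(Q-1))\ge1/(4s)$. So there is a bipartite graph $\Gamma$ between such
sets with $n\ge\gamma_k/(4s)\ge\kappa\gamma_k/36$ edges and no cycle of length
at most $2k$. Being bipartite, it has no cycle shorter than $2k+2$.

\emph{The learning problem.} Identify $A\sqcup(B\times\{1,\dots,s\})$ with a
subset of $Y$. Partition $Y$ into \emph{blocks}: the sets
$\{b\}\times\{1,\dots,s\}$, and singletons for all other labels. The inputs are
the edges $(a,b)$ of $\Gamma$ and one more point $x_0$. Let
$\alpha=4\epsilon/\kappa\le1$. For a map $\theta$ from the edges to
$\{1,\dots,s\}$, let $\Df_\theta$ give each edge $(a,b)$ probability $\alpha/n$
and label $(b,\theta(a,b))$. The point $x_0$ has probability $1-\alpha$ and a
fixed label. The two classifiers are correct at $x_0$, and
\[
f_1(a,b)=(b,1),\qquad f_2(a,b)=a.
\]

\emph{The costs.} Let $L_1(p,q)$ be $1$ if $p$ and $q$ lie in different blocks
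and $0$ otherwise. Let $\Gamma_\theta$ be the graph on $Y$ that joins $a$ to
$(b,\theta(a,b))$ for each edge $(a,b)$ of $\Gamma$, and let
$L_\theta=\min\big(1,d_{\Gamma_\theta}/(2k+2)\big)$. Both are metric costs, and
under $\Df_\theta$,
\[
R_{L_1}(f_1)=0,\qquad R_{L_\theta}(f_2)=\frac{\alpha}{2k+2}.
\]
A path in $\Gamma_\theta$ between two distinct labels of one block projects to a
nonempty closed walk in $\Gamma$ with no repeated edge. Such a walk contains a
cycle, so the path has at least $2k+2$ edges. Consequently
\begin{equation}
\label{eq:sum}
L_1(p,q)+L_\theta(p,q)\ge\I(p\ne q)\qquad\text{for all }p,q\in Y.
\end{equation}

\emph{The count.} Suppose that a learner meets \eqref{eq:goal} with $m$
examples. For each $\theta$, with probability at least $1/2$, its output $G$
satisfies the guarantees for both $L_1$ and $L_\theta$. By \eqref{eq:sum}, the
error rate of $G$ is then at most
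\[
\frac{c\alpha}{2k+2}+2\epsilon=\alpha\Big(1-\frac\kappa2\Big).
\]
Let $Z$ be the probability that $G$ labels a uniformly chosen edge correctly.
The error rate is at least $\alpha(1-Z)$, so $Z\ge\kappa/2$ on this event. Hence
$\E Z\ge\kappa/4$.

Now draw $\theta$ uniformly at random. A given edge occurs in the sample with
probability at most $\alpha m/n$. If it does not occur, its label is uniform in
its block and independent of $G$. So $\E Z\le\alpha m/n+1/s$. It follows that
$\alpha m/n\ge\kappa/8$, that is, $m\ge\kappa^2n/(32\epsilon)$.
\end{proof}

\subsection{Completion of the Proof}

\emph{Upper bounds.} Apply Theorem~\ref{th:learner}(b) with a uniform prior and
a point mass $\Qf$, so that $\KL\le\ln N$. If $2k<c<2k+2$, choose $\eta$ with
$2k(1+\eta)^4=c$. If $c=2k$, we may assume $2kR_L(f)\le1$ for the best $f$, as
otherwise \eqref{eq:goal} is trivial. Then
$2k(1+\eta)^4R_L(f)\le2kR_L(f)+15\eta$, and we choose $\eta=\epsilon/30$.

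\emph{Lower bounds.} Lemma~\ref{lem:lower} gives the term $\gamma_k/\epsilon$
for every $c<2k+2$. The other two terms come from the classical realizable
examples \citep{Ehrenfeucht89}, which we recall because our classifiers are
randomized. Take $L(p,q)=\I(p\ne q)$. Let $\F$ consist of all binary labelings
of $d$ points, each of probability $8\epsilon/d$, with the remaining mass on a
point of known label. Draw the true labeling uniformly from $\F$, and let $W$ be
the average error of $G$ on the $d$ points. The guarantee \eqref{eq:goal}
requires $W\le1/8$ with probability at least $1-\delta$, where $\delta\le1/4$.

For $d=\lfloor\log_2N\rfloor$, we get $\frac12(1-8\epsilon m/d)\le\E W\le3/8$,
so $m\ge d/(32\epsilon)$. For $d=1$, we have $W\ge1/2$ with probability at least
$\frac12(1-8\epsilon)^m$, so $m=\Omega(\ln(1/\delta)/\epsilon)$. The largest of
the three lower bounds is at least a third of their sum. This proves (ii) and
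(iii).

\emph{Factors below $2$.} Let $2\le s\le\min(Q,N)$. Let $X$ be a single point,
let $y$ be uniform on $\{1,\dots,s\}$, and let $\F$ consist of the $s$
corresponding constant classifiers. Partition $Y$ into sets $A_1,\dots,A_s$ with
$p\in A_p$. For each cost $\chi_{A_p}$, the least risk in $\F$ is $1/s$. A
classifier that predicts in $A_p$ with probability $g_p$ has risk
\begin{equation}
\label{eq:cut}
g_p\Big(1-\frac1s\Big)+\frac{1-g_p}s .
\end{equation}
Some $g_p$ is at least $1/s$, and then this risk is at least $(2-2/s)/s$. Choose
$s$ with $2-2/s>c$. If $\delta<1/s$, a learner meeting \eqref{eq:goal} would
satisfy all $s$ guarantees together with positive probability. This is
impossible when $\epsilon<(2-2/s-c)/s$, which proves (i). \qed

\section{Discussion and Future Work}
\label{sec:discussion}

Three gaps remain. At the thresholds $c=2k$, Theorem~\ref{th:main} determines
the dependence on $Q$, $N$ and $\delta$, but leaves the dependence on $\epsilon$
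between $1/\epsilon$ and $1/\epsilon^2$. When one event must serve all costs, a
factor $\ln Q$ separates Theorem~\ref{th:uniform}(a) from
Lemma~\ref{lem:lower}. Finally, our learner keeps one network per classifier.
This suits a finite ensemble, and we do not know whether an efficient version
exists for large families such as linear classifiers.

It would also be useful to know which sets of costs behave like the $\ell_1$
costs of Theorem~\ref{th:uniform}(b). In multi-label classification and label
ranking, $Q$ is exponentially large and the natural costs are highly structured.
One would want bounds that depend on this structure rather than on $Q$.

\section{Conclusion}

Under metric costs, one confusion matrix can compete with those of all members
of a family, up to a constant factor and a vanishing additive term. A Gibbs
classifier with such a matrix can be learned in polynomial time without knowing
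the costs. The extremal number $\gamma_k(Q)$ gives the exact dependence on the
number of classes, both for learning with a factor in $[2k,2k+2)$
(Theorem~\ref{th:main}) and for certifying a given Gibbs classifier with a
factor in $(2k-1,2k+1)$ (Theorem~\ref{th:pb}).

\section*{Appendix}

\subsection*{Proof of Theorem \ref{th:uniform}}

Let $\Phi$ be a finite set of functions $Y^2\to[0,1]$. Run Step~1 of
Sec.~\ref{sec:steps} with the uniform prior on $\Omega=\F\times\Phi$, where the
voter $(f,\phi)$ always announces $\psi(x,q)=\phi(q,f(x))$. Let $G$ be the Gibbs
classifier of the uniform distribution on $h_1,\dots,h_m$, and let
$\Lambda=\frac5\eta\ln(2N|\Phi|/\delta)$. Write $\bar a_i$ and $\bar b_i$ for
the conditional means of $a_i$ and $b_i$ given the first $i-1$ examples. By
\eqref{eq:vote} and two uses of Lemma~\ref{lem:pb}, with probability at least
$1-\delta$, every voter satisfies
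\begin{gather*}
\sum_i\bar a_i\le(1+\eta)\sum_ia_i+\Lambda,\qquad
\sum_ia_i\le(1+\eta)\sum_ib_i+\Lambda,\\
\sum_ib_i\le(1+\eta)\sum_i\bar b_i+\Lambda .
\end{gather*}
On this event, for all $f\in\F$ and $\phi\in\Phi$,
\begin{equation}
\label{eq:tests}
\E\,\phi(G(x),f(x))\le(1+\eta)^3\,\E\,\phi(y,f(x))+\frac{7\Lambda}m,
\end{equation}
where the expectations are over a fresh example and the randomization of $G$.

(a) Let $\Phi$ consist of the functions $\I(d_H>t)$, where $H$ ranges over the
graphs on $Y$ with no cycle of length at most $2k$. Then
$|\Phi|\le Q^{2\gamma_k}$. Given $L\in\Lc$ and $v\ge0$, choose such a graph $H$
that is maximal among those whose edges all have cost at most $v$. This is the
greedy spanner of \citet{Althofer93}. The triangle inequality and the maximality
of $H$ give, respectively, the two inequalities
\[
\I(L>tv)\le\I(d_H>t)\le\I(L>v).
\]
Insert them in \eqref{eq:tests}, integrate over $v\in[0,1/t]$ and multiply by
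$t$. This yields
\[
\E\,L(G(x),f(x))\le t(1+\eta)^3R_L(f)+\frac{7\Lambda}m.
\]
The claim follows from $R_L(G)\le R_L(f)+\E\,L(G(x),f(x))$.

(b) Let $\Phi$ consist of the cuts, so that $|\Phi|\le2^Q$, and let
$L=\sum_A\nu_A\chi_A$ with $\nu_A\ge0$. Take each set $A$ an independent Poisson
number of times, with mean $\eta\nu_A/2$. Let $U$ be the symmetric difference of
all the sets taken. It separates $p$ from $q$ exactly when a Poisson variable of
mean $\eta L(p,q)/2$ is odd. Hence $\E_U\chi_U=(1-e^{-\eta L})/2$, and
\[
\frac{\eta L}{2(1+\eta)}\le\E_U\chi_U\le\frac{\eta L}2.
\]
Averaging \eqref{eq:tests} over $U$ gives
$\E\,L(G(x),f(x))\le(1+\eta)^4R_L(f)+28\Lambda/(\eta m)$. We conclude as in (a).
\qed

\subsection*{Proof of the Converse in Theorem \ref{th:pb}}

A graph that attains $\gamma_k$ has a bipartite subgraph with $n\ge\gamma_k/2$
edges, and the cycles of this subgraph have length at least $2k+2$. Let
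$\alpha=\min(1,\kappa n/(2m))$. Choose $\Df$ and $f$ so that, with probability
$\alpha$, the pair $(y,f(x))$ is a uniformly chosen edge of the subgraph, and
otherwise $f(x)=y$.

Let $T$ be the number of mistakes of $f$ on $S$, let $H$ be the graph of the
observed edges, and let $L=\min\big(1,d_H/(2k+1)\big)$. Every observed edge has
cost $1/(2k+1)$ and every unobserved edge has cost $1$. Therefore
\[
\langle L,\J^f\rangle-c\langle L,\J_S^f\rangle
\ge\alpha\Big(1-\frac Tn\Big)-(1-\kappa)\frac Tm .
\]
Since $\E T=\alpha m$, the right side has mean
$\alpha(\kappa-\alpha m/n)\ge\alpha\kappa/2$. This is at least
$\frac{\kappa^2}8\min(1,\gamma_k/m)$. \qed

\subsection*{Proof of Proposition \ref{prop:limits}}

In all three cases $X$ is a single point.

(a) Use \eqref{eq:cut} with $s=Q$. Every classifier has $g_p\ge1/Q$ for some
$p$, and a deterministic one has $g_p=1$ for some $p$.

(b) Let $y=1$ always, and let $\F$ consist of the constants $2$ and $3$. For
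each of $\chi_{\{2\}}$ and $\chi_{\{3\}}$, some member of $\F$ has risk $0$. The
two risks of any $G_\Qf$ sum to $1$.

(c) Let $y$ be uniform on $Y$, and let $\F$ consist of all constants. For each
label $a$, the cost $L(p,q)=\I(p=a,\ q\ne a)$ satisfies the triangle inequality,
and the constant $a$ has risk $0$. For each pair $a\ne b$, the cost
$L(p,q)=\I(\{p,q\}=\{a,b\})$ is symmetric, and any third constant has risk $0$.
In both collections the costs sum to $\I(p\ne q)$, under which every classifier
has risk $1-1/Q>0$. \qed

\end{document}
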